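# Optimal Thresholds for the Automata-Theoretic Synthesis of Binarized Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binarized neural networks (BNNs) can be synthesized from specifications in the temporal logic BLTL by a tableau search that backtracks at a depth threshold. Tao et al. proposed the threshold $2^{(k+1)c+p}+1$ for formulas with $c$ constraints of length at most $k$ and $p$ temporal operators. We show that this threshold is incorrect and determine the right one. It depends on the width $w$ and on a syntactic parameter $s\le c(k-1)$, which we call the skew. With arbitrary Boolean functions as blocks, it is $2^{p+sw}(ck)^{\Theta(ck)}$. With blocks built from $\pm1$ weights, it is $2^{p+sw}2^{2^{\Theta(ck)}}$. The upper bounds hold for all parameters, and the lower bounds for $k\ge2$, $p\ge6$, $s\le c(k-1)/2$ and large $c$ and $w$. We also translate BLTL into automata with $2^{2c(k-1)w}$ states, up to a factor independent of $w$, and prove that this is optimal. As a function of the width, the threshold thus grows at most like the square root of the automaton size.

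## 1 Introduction

Binarized neural networks restrict weights and activations to two values [9]. This makes them cheap to run and suitable for exact reasoning. Usually such reasoning is applied to a network that has already been trained.

Tao et al. [13] proposed to construct the network from its specification instead. Their logic BLTL reads a network as a finite word whose letters are its blocks. A formula is translated into an automaton, which a tableau explores with the help of an SMT solver. Since the number of blocks is unknown, the search needs a *threshold*: a depth at which it may backtrack without missing all models.

Two questions arise. The first is how large the threshold must be. Theorem 4 of [13] gives $2^{(k+1)c+p}+1$, but we shall see that a formula with four constraints can have only longer models. The second is what happens when the blocks must be realizable with binary weights. The procedure of [13] treats them as arbitrary Boolean functions and leaves their realization to training.

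We answer both questions. The key parameter is the *skew* $s$, which counts the computed vectors that are waiting for the other side of a comparison. Our contributions are as follows.

- For arbitrary blocks, we prove that $2^{p+sw}(8ck)^{2ck}$ is a threshold. The factor $2^{p+sw}$ is optimal, and so is the remaining factor, up to the constant in its exponent.
- For blocks with $\pm1$ weights, we prove that $2^{p+sw}2^{4^{ck+1}}$ is a threshold and that the double exponential is necessary. In both settings, formulas of skew zero have a threshold independent of the width.
- We give a translation from BLTL to finite automata whose dependence on $w$ is optimal for every fixed $c$ and $k\ge 2$.
- For input-output specifications over arbitrary blocks of a common, sufficiently large width, we lower the threshold of [13] to $2^p$. We also show that the existence of a model is PSPACE-complete.

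**Related Work.** To our knowledge, the only earlier bounds for BLTL are those of [13], from which we take the logic and the block-by-block evaluation of terms. Thresholds are analogous to the completeness thresholds of bounded model checking [11]. Our treatment of temporal operators is the classical one [12, 14]; see [4] for finite traces.

Replacing data values by their type is standard for register automata [10] and constraint LTL [6]. Geatti et al. [7] prune tableaux for LTL$_f$ modulo theories by comparing accumulated constraints as well as node labels. That is the kind of information which the argument of [13] omits.

Our lower bounds use fooling sets [2], de Bruijn sequences [3], and the idea of a teaching set [8]. A threshold function with real weights on $w$ inputs needs at least $w+1$ examples to be specified [1]. We exploit the fact that $O(\log w)$ examples can determine $\Omega(w)$ weights from $\{-1,1\}$. The effect of syntactic parameters on the complexity of propositional LTL is studied in [5].

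**Outline.** Section 2 fixes notation. Section 3 recalls BLTL and gives the counterexample. Section 4 treats automata, Section 5 determines the threshold, and Section 6 concludes. Two proofs are given in the appendix.

## 2 Preliminaries

Let $\mathbb B=\{0,1\}$. Logarithms are to base 2. We write $\mathbf 0$ and $\mathbf 1$ for the all-zero and all-one vectors, and $\mathsf{dec}(x)$ for the integer encoded by the vector $x$. As in [13], a relation ${\sim}\in\{\le,\ge,<,>,=\}$ holds between two vectors if it holds in every coordinate. In particular, $x<y$ iff $x=\mathbf 0$ and $y=\mathbf 1$.

A *neuron class* $\mathcal H$ consists of a nonempty set $\mathcal H_m$ of functions $\mathbb B^m\to\mathbb B$ for each $m\ge1$. An *$\mathcal H$-block* is a function $\mathbb B^m\to\mathbb B^{m'}$ whose coordinates belong to $\mathcal H_m$. Two classes are of main interest.

- $\mathsf{All}$ contains all Boolean functions. This is the setting of the synthesis procedure of [13].
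- $\mathsf{Bin}$ contains the functions that return 1 iff $u\cdot x\ge\theta$, where $u\in\{-1,1\}^m$ and $\theta\in\mathbb Z$. A $\mathsf{Bin}$-block is the Boolean form of a linear layer with binary weights, followed by batch normalization and binarization.

An *$\mathcal H$-network* of *length* $n\ge1$ is a word $\mathcal N=f_0\cdots f_{n-1}$ of $\mathcal H$-blocks $f_i:\mathbb B^{m_i}\to\mathbb B^{m_{i+1}}$. Its *width* is $\max_i m_i$. For $i\ge n$, we let $f_i$ be the identity on vectors of every width.

A $\mathsf{Bin}$-block can take any prescribed values on the unit vectors: set $\theta=1$ and choose each weight according to the desired bit.

## 3 The Temporal Logic BLTL

### 3.1 Syntax and Semantics

Terms and formulas are given by
$$t::=b\mid g(t)\mid\rhd t,\qquad \psi::=\top\mid t\sim t\mid\neg\psi\mid\psi\vee\psi\mid\mathsf X\psi\mid\psi\,\mathsf U\,\psi .$$
Here $b$ is a vector, $g$ is a fixed Boolean function, and the placeholder $\rhd$ stands for a block. We write $\rhd^e$ for $e$ consecutive placeholders, and use $\mathsf F\psi=\top\,\mathsf U\,\psi$ and $\mathsf G\psi=\neg\mathsf F\neg\psi$. Throughout, $w$ bounds the widths of networks, constants and fixed functions.

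The *length* $\mathsf{len}(t)$ is the number of placeholders in $t$. A term of length 0 has a constant value. A term of length $\ell\ge1$ can be written as
$$t=g^t_\ell(\rhd\, g^t_{\ell-1}(\cdots g^t_1(\rhd\, b_t)\cdots)),$$
where each $g^t_e$ is a possibly empty composition of fixed functions. Its value at position $i$ is
$$(g^t_\ell\circ f_{i+\ell-1}\circ\cdots\circ g^t_1\circ f_i)(b_t).$$
A function applied to an argument of the wrong width returns an error value $\star$, which all functions preserve.

A *constraint* $t_1\sim t_2$ has length $\max(\mathsf{len}(t_1),\mathsf{len}(t_2))$. It holds at $i$ if the values of its two *sides* are vectors of equal width related by $\sim$. Constraints of length 0 are replaced by their truth values. The formula $\mathsf X\psi$ holds at $i$ if $i+1<n$ and $\psi$ holds at $i+1$. The formula $\psi_1\mathsf U\psi_2$ holds at $i$ if $\psi_2$ holds at some $j$ with $i\le j<n$ and $\psi_1$ holds at $i,\dots,j-1$. We write $\mathcal N\models\varphi$ if $\varphi$ holds at 0.

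*Remark 1.* This is the semantics of the apply operator in Section 4 of [13], on which the automaton, tableau and threshold of that paper are built. Section 3 of [13] instead lets a fixed function below a placeholder skip one block. Proposition 1 and Theorem 2 below contain no such functions, so they hold under both readings.

**Parameters.** For a formula $\varphi$, let $c\ge1$ be the number of its distinct constraints and $k\ge1$ their maximum length. Let $p$ be the number of distinct subformulas whose outermost operator is $\mathsf X$ or $\mathsf U$. This is at most the number of occurrences of temporal operators.

Let $\mathcal T$ be the set of terms of positive length that are sides of constraints in $\varphi$. For $t\in\mathcal T$, let $\mathsf{life}(t)$ be the maximum length of a constraint with side $t$. The *skew* of $\varphi$ is
$$s=\sum_{t\in\mathcal T}\bigl(\mathsf{life}(t)-\mathsf{len}(t)\bigr).$$
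A term contributes only if it is the strictly shorter side of some constraint, so $s\le c(k-1)$. Comparisons with constants contribute nothing. Neither do the constraints $\rhd^ka=\rhd^kb$ used for robustness and fairness in [13].

### 3.2 A Formula with Only Long Models

Let $a,b\in\mathbb B^w$ be distinct unit vectors and let $g:\mathbb B^w\to\mathbb B^w$. Consider
$$\varphi_g=(\rhd a=\mathbf 0)\wedge\Bigl(\bigl(\rhd b=a\ \wedge\ \rhd^2b=g(\rhd a)\bigr)\ \mathsf U\ (\rhd a=\mathbf 1)\Bigr).$$

**Proposition 1.** *For $\mathcal H\in\{\mathsf{All},\mathsf{Bin}\}$, the formula $\varphi_g$ is satisfied by an $\mathcal H$-network of length at most $n$ iff $g^j(\mathbf 0)=\mathbf 1$ for some $j<n$.*

*Proof.* Suppose that the until formula is fulfilled at position $j$. For $i<j$ we have $f_i(b)=a$, and hence $f_{i+1}(a)=g(f_i(a))$. Thus $\mathbf 1=f_j(a)=g^j(\mathbf 0)$. Conversely, take $\mathsf{Bin}$-blocks with $f_i(b)=a$ and $f_i(a)=g^i(\mathbf 0)$ for $0\le i\le j$. ∎

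Here $c=4$, $k=2$ and $p=s=1$, so the threshold of [13] is $8193$. If $g$ is the binary increment, the shortest model has length $2^w$. Theorem 4 of [13] therefore fails already for $w=14$.

Its proof compares tableau nodes only by their unresolved formulas. However, the resolved constraints determine the value $f_i(a)$, which is still needed later. The segment between two matching nodes therefore cannot always be removed.

## 4 From BLTL to Automata

### 4.1 Automata Construction

Fix $\varphi$. Let $\Psi$ consist of its until subformulas and of all $\psi$ such that $\mathsf X\psi$ is a subformula. Then $|\Psi|\le p$.

The nondeterministic automaton $\mathcal A_\varphi$ reads the blocks of a network. It has an initial state $q_0$ and states $(\Delta,\beta,v)$, where:

- $\Delta\subseteq\Psi$ lists the formulas guessed to hold at the current position;
- $\beta(\gamma,e)\in\{0,1,-\}$, for a constraint $\gamma$ and $1\le e<\mathsf{len}(\gamma)$, is the truth value guessed for $\gamma$ at the position $e$ steps earlier, with $-$ meaning that there was no such position;
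- $v(t,e)$, for $t\in\mathcal T$ and $1\le e<\mathsf{life}(t)$, is a vector or $\star$, namely the current value of the evaluation of $t$ started $e$ steps earlier.

In $q_0$, all entries of $\beta$ are taken to be $-$ and all entries of $v$ to be $\star$. In every state we put $v(t,0)=b_t$.

On reading $f$, the automaton guesses a set $\Delta'\subseteq\Psi$ and a bit $\beta(\gamma,0)$ for each $\gamma$. It sets $\beta'(\gamma,e+1)=\beta(\gamma,e)$ and
$$v'(t,e+1)=\begin{cases}g^t_{e+1}\bigl(f(v(t,e))\bigr)&\text{if }0\le e<\mathsf{len}(t),\\ v(t,e)&\text{if }\mathsf{len}(t)\le e<\mathsf{life}(t).\end{cases}\tag{1}$$
It then performs two checks.

1. For each $\gamma=(t_1\sim t_2)$ of length $\ell$, the entry $\beta'(\gamma,\ell)$ must be $-$ or the truth value of $v'(t_1,\ell)\sim v'(t_2,\ell)$. A side of length 0 contributes its constant value.
2. Evaluate all subformulas bottom-up. A constraint $\gamma$ gets the value $\beta(\gamma,0)$. The formula $\mathsf X\psi$ is true iff $\psi\in\Delta'$. The formula $\psi_1\mathsf U\psi_2$ is true iff $\psi_2$ is true, or $\psi_1$ is true and $\psi_1\mathsf U\psi_2\in\Delta'$. In state $q_0$, the formula $\varphi$ must be true. In any other state, $\Delta$ must be the set of true members of $\Psi$.

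If both checks succeed, the automaton moves to $(\Delta',\beta',v')$, dropping the entries that are out of range.

A state other than $q_0$ is accepting if $\Delta=\emptyset$ and every entry $\beta(\gamma,e)\ne-$ is the truth value of $\gamma$ after completion with identity blocks. To complete a side $t$ of positive length, apply the remaining functions $g^t_{e+1},\dots,g^t_{\mathsf{len}(t)}$, if any, to $v(t,e)$.

**Theorem 1.** *A network of width at most $w$ satisfies $\varphi$ iff $\mathcal A_\varphi$ accepts it. The automaton has at most $1+2^{p+2c(k-1)(w+2)}$ states.*

The proof is in Appendix A.1.

### 4.2 Optimality of the Construction

The transitions in [13] create constraints that are not subformulas of $\varphi$, so the states needed there are not just sets of subformulas. In fact, no construction can improve the coefficient of $w$ in Theorem 1.

**Theorem 2.** *Let $k\ge2$ and $2^w\ge2ck$. There is a formula with parameters $c$, $k$, $p=1$ and $s=0$ such that every nondeterministic automaton agreeing with it on all $\mathsf{All}$-networks of width at most $w$ has at least $\binom{2^w-2c}{2c(k-1)}$ states. For fixed $c$ and $k$, this is $\Omega(2^{2c(k-1)w})$.*

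*Proof.* Let $C=\{a_1,b_1,\dots,a_c,b_c\}\subseteq\mathbb B^w$ have $2c$ elements, and take the formula $\mathsf G\bigwedge_j(\rhd^ka_j<\rhd^kb_j)$.

For each $Y\subseteq\mathbb B^w\setminus C$ of size $2c(k-1)$, fix an enumeration $Y=\{x^e: x\in C,\ 1\le e<k\}$ and put $x^0=x$. Let $f_Y$ be a block sending $x^e$ to $x^{e+1}$ for $0\le e<k-1$. Let $f'_Y$ send every $a_j^e$ to $\mathbf 0$, every $b_j^e$ to $\mathbf 1$, and every vector outside $C\cup Y$ to a vector other than $\mathbf 0$ and $\mathbf 1$.

Consider the network consisting of $k-1$ copies of $f_Y$ followed by $f'_{Y'}$. At position $i$, the term $\rhd^kx$ has value $f'_{Y'}(x^{k-1-i})$, where the superscript refers to $Y$. So the network is a model if $Y=Y'$. Otherwise, some constraint fails because of an element of $Y\setminus Y'$. Hence accepting runs for different sets $Y$ are in different states after $k-1$ letters. ∎

## 5 BNN Synthesis

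Let $T_{\mathcal H}=T_{\mathcal H}(c,k,p,s,w)$ be the least $T$ with the following property. Whenever a formula with parameters at most $c,k,p,s$ is satisfied by an $\mathcal H$-network of width at most $w$, it is satisfied by such a network of length at most $T$. This is the optimal threshold.

### 5.1 The Threshold

A *configuration* is a pair $(q,m)$, where $q=(\Delta,\beta,v)$ is a non-initial state and $m\le w$ is the input width of the next block. Call $(t,e)$ a *query* if $0\le e<\mathsf{len}(t)$, and *waiting* if $\mathsf{len}(t)\le e<\mathsf{life}(t)$. There are at most $2ck$ queries and exactly $s$ waiting pairs.

The automaton must store the values of the queries because it cannot choose the next block. In synthesis we can choose it, so it is enough to know what a neuron can do on these values.

Let $J$ be the set of queries $j$ with $v(j)\in\mathbb B^m$. The *profile* of $(q,m)$ is
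$$\Bigl(J,\ \bigl\{(h(v(j)))_{j\in J}: h\in\mathcal H_m\bigr\}\Bigr).$$
Two configurations are *equivalent* if they agree on $\Delta$, on $\beta$, on the values of the waiting pairs, and on the profile.

**Lemma 1.** *Let $(q,m)$ and $(\hat q,\hat m)$ be equivalent. For every $\mathcal H$-block $\hat f$ of input width $\hat m$, there is an $\mathcal H$-block $f$ of input width $m$ and the same output width such that the successors of $q$ on $f$ are exactly the successors of $\hat q$ on $\hat f$.*

*Proof.* Let $v$ and $\hat v$ be the value tables of the two states. For each neuron $\hat h$ of $\hat f$, equality of profiles gives $h\in\mathcal H_m$ with $h(v(j))=\hat h(\hat v(j))$ for all $j\in J$. Let $f$ consist of these neurons. Then $f(v(j))=\hat f(\hat v(j))$ for every query $j$, since both sides are $\star$ outside $J$. So (1) produces the same table in both cases, and the same guesses pass the two checks. ∎

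**Theorem 3.** *For all $c,k,w\ge1$ and $p,s\ge0$:*

1. $\log T_{\mathsf{All}}\le p+sw+2ck\log(8ck)$;
2. $\log T_{\mathcal H}\le p+\min\{sw+4^{ck+1},\ 6ckw\}$ *for every neuron class $\mathcal H$.*

*Proof.* Take a shortest model $f_0\cdots f_{n-1}$ and an accepting run $q_0,\dots,q_n$. Suppose that $(q_i,m_i)$ and $(q_j,m_j)$ are equivalent for some $1\le i<j\le n-1$. Apply Lemma 1 to $\hat f=f_j$ to obtain $f$. Then
$$f_0\cdots f_{i-1}\,f\,f_{j+1}\cdots f_{n-1}$$
is a shorter accepted $\mathcal H$-network of width at most $w$, a contradiction. Hence $n-1$ is at most the number $N$ of equivalence classes.

We may assume $s\le ck$. Each waiting pair has fewer than $2^{w+1}$ possible values. If $K$ is the number of profiles, then
$$N\le2^p\,3^{ck}\,2^{s(w+1)}K\le2^{p+sw}\,6^{ck}K .$$

For $\mathsf{All}$, a profile is determined by $J$ and the equalities among the values $v(j)$, $j\in J$. Thus $K\le(2ck+1)^{2ck}$ and $N<2^{p+sw}(8ck)^{2ck}$.

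For any class, $K\le2^{2ck}2^{4^{ck}}$, so $N<2^{p+sw+5ck+4^{ck}}\le2^{p+sw+4^{ck+1}}$. Counting all configurations also gives $N\le w\,2^{p+2c(k-1)(w+2)}<2^{p+6ckw}$.

These are strict inequalities between integers, so the same bounds hold for $N+1\ge n$. ∎

For $s=0$, the theorem bounds the length of a shortest model even when the widths of the hidden layers are unrestricted.

### 5.2 Optimality of the Threshold

**Theorem 4.** *Let $k\ge2$ and $p\ge6$.*

1. *If $c\ge220$, $s\le c(k-1)/2$ and $2^w\ge ck$, then*
$$\log T_{\mathsf{All}}\ge p+sw+\tfrac1{12}ck\log(ck)-4ck .$$
2. *If $c\ge220$, $s\le c(k-1)/2$ and $w\ge ck$, then*
$$\log T_{\mathsf{Bin}}\ge p+sw+\tfrac1{288}ck\min\{w,2^{ck/24}\}-3ck .$$
3. *If $c\ge15$, $s=c(k-1)$ and $w\ge ck$, then for both classes*
$$\log T_{\mathcal H}\ge p-5+(c-14)(k-1)(w-3).$$

Together with Theorem 3, this gives our main result.

**Corollary 1.** *Let $c$ exceed a suitable absolute constant. In the ranges of items 1 and 2 respectively,*
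$$\log T_{\mathsf{All}}=p+sw+\Theta(ck\log(ck)),$$
$$\log T_{\mathsf{Bin}}=p+sw+\min\{\Theta(ckw),\ 2^{\Theta(ck)}\},$$
*with absolute implied constants.*

Item 3 covers formulas of unrestricted skew. For fixed $c$ and $k$, it places the coefficient of $w$ in $\log T_{\mathcal H}$ between $(c-14)(k-1)$ and $c(k-1)$.

The proof of Theorem 4 is in Appendix A.2. It runs three counters in parallel, which account for the three summands. The third counter has no skew, so its digits must travel through the blocks unchanged. We enforce this by prescribing a few values of each block.

A *frame* for $\mathcal H$ is a triple $(S,A,B)$, where $S\subseteq\mathbb B^w\times\mathbb B^w$ is a set of *examples* and $A,B\subseteq\mathbb B^w$. Call an $\mathcal H$-block $f:\mathbb B^w\to\mathbb B^w$ *consistent* if $f(x)=y$ for all $(x,y)\in S$. We require:

- **(F1)** every consistent block fixes each element of $A$;
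- **(F2)** every map $B\to\mathbb B^w$ extends to a consistent block;
- **(F3)** $y\notin B$ for all $(x,y)\in S$.

For $\mathsf{All}$, any disjoint sets $A$ and $B$ form a frame with $S=\{(x,x):x\in A\}$. For $\mathsf{Bin}$, the set $A$ can be doubly exponentially larger than $S$. This explains the gap between the two thresholds.

**Lemma 2.** *If $d\ge1$ and $w\ge3\cdot2^d+c$, then $\mathsf{Bin}$ has a frame with $|S|\le4d+2$, $|A|\ge2^{2^{d-1}}$ and $|B|=c$.*

*Proof.* Identify vectors with sets of coordinates. Choose disjoint coordinate sets $P,Q,V$ with $|P|=|Q|=2^d-1$ and $|V|=2^d$. Let $B$ consist of $c$ singletons outside these sets.

Let $P_j$ and $Q_j$ consist of the first $2^j-1$ elements of $P$ and $Q$. Fix $P^*\subseteq P$ of size $2^{d-1}$. Index $V$ by $\mathbb B^d$, and let $V_{j,\epsilon}$ contain the coordinates whose index has $j$-th bit $\epsilon$. Put
$$A=\{Z\cup P^*: Z\subseteq V,\ |Z|=2^{d-1}\}.$$
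Then $|A|=\binom{2^d}{2^{d-1}}\ge2^{2^{d-1}}$. The examples are:

- (a) $P_j\cup Q_j\mapsto\mathbf 0$ for $0\le j\le d$;
- (b) $(P_{j+1}\setminus P_j)\cup Q_j\mapsto\mathbf 1$ for $0\le j<d$;
- (c) $V_{j,\epsilon}\cup P^*\mapsto V_{j,\epsilon}\cup P^*$ for $0\le j<d$ and $\epsilon\in\mathbb B$;
- (d) $V\cup Q\mapsto P^*$.

Consider the neuron $(u,\theta)$ for output coordinate $\nu$ of a consistent block. Write $u(X)=\sum_{i\in X}u_i$. The cases $j=0$ of (a) and (b) give $0<\theta\le u(P_1)\le1$, so $\theta=1$.

Suppose that $u=+1$ on $P_j$. Then (a) gives $u(Q_j)\le-|Q_j|$, so $u=-1$ on $Q_j$. If $j<d$, then (b) gives $u(P_{j+1}\setminus P_j)\ge2^j$, so $u=+1$ on $P_{j+1}$. By induction, $u=+1$ on $P$ and $u=-1$ on $Q$.

Let $V^+=\{i\in V:u_i=+1\}$. For $Z\cup P^*\in A$ we have $u(Z\cup P^*)=2|Z\cap V^+|$, so the neuron returns 1 iff $Z$ meets $V^+$. Also $u(V\cup Q)=1-2|V\setminus V^+|$, so it returns 1 on $V\cup Q$ iff $V^+=V$. There are three cases.

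- If $\nu\in V$, then (c) forces $V^+=\{\nu\}$.
- If $\nu\in P^*$, then (d) forces $V^+=V$.
- Otherwise, (c) forces $V^+=\emptyset$.

In each case the neuron returns 1 on $x\in A$ iff $\nu\in x$. This proves (F1).

Conversely, these weights and $\theta=1$ satisfy (a)–(d), whatever the weights outside $P\cup Q\cup V$ are. The latter can realize any values on $B$, which proves (F2). Finally, each prescribed output is $\mathbf 0$ or contains $P^*$, which proves (F3). ∎

### 5.3 Consequences for Synthesis

For input-output specifications, the factor $2^{(k+1)c}$ in the bound of [13] can be removed entirely. Call a formula *plain* if each side of positive length has the form $g(\rhd^{\ell(a)}a)$, where $a\in\mathbb B^w$, the function $g$ may be absent, and $\ell(a)$ depends only on $a$. Every temporal combination of constraints $\rhd^ka=\rhd^kb$ over $\mathbb B^w$ is plain.

**Proposition 2.** *Let $2^w\ge2ck$, and consider networks of arbitrary blocks $\mathbb B^w\to\mathbb B^w$. Every satisfiable plain formula has a model of length at most $2^p$.*

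*Proof.* We first show that for every $n$ and every table $y(a,i)\in\mathbb B^w$, $0\le i<n$, some network of length $n$ gives $\rhd^{\ell(a)}a$ the value $y(a,i)$ at position $i$.

Choose pairwise distinct vectors $a^e$, $0\le e<\ell(a)$, with $a^0=a$. At most $2ck$ vectors are needed. For $e\le i$, put $f_i(a^e)=y(a,i-e)$ if $e=\ell(a)-1$ or $i=n-1$, and put $f_i(a^e)=a^{e+1}$ otherwise. These blocks realize the table.

Now take the table of a model. The truth values of the constraints at $i$ depend only on row $i$. Let $\Delta_i$ be the set of members of $\Psi$ true at $i$, with $\Delta_n=\emptyset$. Row $i$ and $\Delta_{i+1}$ determine the truth values of all subformulas at $i$. So if $\Delta_i=\Delta_j$ with $1\le i<j\le n$, deleting rows $i,\dots,j-1$ gives the table of a shorter model. In a shortest model, $\Delta_1,\dots,\Delta_n$ are therefore distinct. ∎

**Corollary 2.** *Let fixed functions be given as circuits, and let $w$ and powers of $\rhd$ be given in unary. For $\mathcal H\in\{\mathsf{All},\mathsf{Bin}\}$, deciding whether some $\mathcal H$-network of width at most $w$ satisfies a formula is PSPACE-complete. Hardness holds for $c=4$, $k=2$ and $p=1$.*

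*Proof.* Guess an accepting run of $\mathcal A_\varphi$, storing only the current state and width. For $\mathsf{Bin}$, guess each block through its weights and thresholds $\theta\in[-w,w+1]$. For $\mathsf{All}$, guess only its values on the queries, giving equal values to equal arguments. This uses polynomial space, so Savitch's theorem gives membership.

For hardness, apply Proposition 1 to the step function $g$ of a deterministic polynomial-space machine. Encode its initial configuration as $\mathbf 0$ and its unique accepting configuration as $\mathbf 1$. ∎

## 6 Conclusion

We have replaced the threshold for BLTL synthesis by a correct and asymptotically optimal one, both for arbitrary blocks and for blocks with binary weights. Its dependence on the width is governed by the skew. Its dependence on the constraints is governed by what neurons can compute on a few points. We have not determined the constants hidden in Corollary 1, nor the exact coefficient of $w$ when the skew is unrestricted.

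## A Appendix

### A.1 Proof of Theorem 1

Consider a run on $f_0\cdots f_{n-1}$, and let $(\Delta_i,\beta_i,v_i)$ be its state after $i\ge1$ letters. Induction on $i$ shows the following.

- For $e\le i$, the entry $v_i(t,e)$ is the result of the first $\min(e,\mathsf{len}(t))$ steps of evaluating $t$ at position $i-e$.
- For $e\le i$, the entry $\beta_i(\gamma,e)$ is the bit guessed for $\gamma$ when reading $f_{i-e}$. For $e>i$, it is $-$.

Thus the bit guessed for $\gamma$ at position $j$ is compared with the actual truth value of $\gamma$ at $j$. Check 1 does this if $j+\mathsf{len}(\gamma)\le n$, and the acceptance condition does it otherwise. In an accepting run, all these bits are therefore correct.

Starting from $\Delta_n=\emptyset$, backward induction now shows that check 2 computes the actual truth values of all subformulas at every position. At position 0 it requires $\varphi$ to be true, so the network is a model.

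Conversely, on a model, guess the actual truth values throughout and put $\Delta_n=\emptyset$. All checks succeed, and the last state is accepting.

A state has at most $c(k-1)$ entries in $\beta$ and at most $2c(k-1)$ entries in $v$. Each of the latter has at most $2^{w+1}-1$ possible values. The number of non-initial states is thus at most
$$2^p\bigl(3\cdot2^{2(w+1)}\bigr)^{c(k-1)}\le2^{p+2c(k-1)(w+2)}.\qquad∎$$

### A.2 Proof of Theorem 4

Fix $k\ge2$, a frame $(S,A,B)$ for $\mathcal H$, and a vector $\dagger\in B$. Our formula will require $\rhd\dagger=\dagger$ at every position. This forces every block to map $\mathbb B^w$ to $\mathbb B^w$.

**Registers.** The other elements of $B$ are called *registers*. For a register $x$ and $0\le e<k$, let
$$x^{(e)}=\rhd K_x(\rhd^e x),$$
where $K_x$ is the constant function on $\mathbb B^w$ with value $x$. This term has length $e+1$, and its value at $i$ is $f_{i+e}(x)$. We use registers in two ways.

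A *flag* $x$ has content $x(i)=1$ if $f_i(x)=\dagger$, and $x(i)=0$ otherwise. In particular, $x(i)=0$ for $i\ge n$. We write $[x]^e$ for the constraint $x^{(e)}=\dagger$, which holds at $i$ iff $x(i+e)=1$.

A *counter* $x$ modulo $r\le2^w$ has content $x(i)=\mathsf{dec}(f_i(x))\bmod r$. Choose an injection $\iota:\mathbb Z_r\to\mathbb B^w$ and put $E_\epsilon(y)=\iota((\mathsf{dec}(y)-\epsilon)\bmod r)$. The test $x(i)=j$ is expressed by $E_0(x^{(0)})=\iota(j)$.

Let $x,y$ be counters modulo $r$, and let $1\le e<k$. The equation $x(i+e)=y(i)+\epsilon$ has two encodings:
$$\textit{direct: }\ E_\epsilon(x^{(e)})=E_0(y^{(0)}),\qquad\qquad\textit{carried: }\ E_\epsilon(x^{(e)})=\rhd^eE_0(y^{(0)}).$$
The direct encoding is always exact, and its right side waits for $e$ steps. The carried encoding has no skew. We use it only when $r\le|A|$, and then choose $\iota$ with image in $A$. It is exact at $i$ whenever $f_{i+1},\dots,f_{i+k-1}$ fix $A$ pointwise.

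**Timers.** A *timer of period $\Pi$* consists of two conditions on register contents, a *rule* and an *alarm*, such that:

- **(T1)** if the alarm holds at $i_0<i_1<i_2$ and the rule holds throughout $[i_0,i_2]$, then $\Pi$ divides $i_2-i_1$;
- **(T2)** some infinite sequence of contents satisfies the rule everywhere and the alarm at every $i\equiv k-1\pmod\Pi$.

We need three kinds of timer.

*Shift register.* By de Bruijn's theorem [3], for each $D\ge1$ there is $\Phi:\mathbb B^D\to\mathbb B$ such that
$$(y_0,\dots,y_{D-1})\mapsto(y_1,\dots,y_{D-1},\Phi(y_0,\dots,y_{D-1}))$$
is a single cycle on $\mathbb B^D$. Take a flag $\pi$. The rule is $\pi(i+D)=\Phi(\pi(i),\dots,\pi(i+D-1))$, and the alarm is $\pi(i)=\dots=\pi(i+D-1)=0$. This timer has period $2^D$. We express $\pi(i+j)$ by $\mathsf X^j[\pi]^0$, which is exact even when $i+j\ge n$. This uses one constraint and $D$ temporal subformulas.

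*Clock.* Take a counter $z$ modulo $R$, with rule $z(i+1)=z(i)+1$ and alarm $z(i)=R-1$. The period is $R$. The direct encoding has two constraints and skew 1.

*Odometer.* Let $L\ge1$ divide $R$, and let $r\ge2$. Write $L=e_0+\dots+e_{N-1}$ with $N=\lceil L/(k-1)\rceil$ and $1\le e_j<k$. Take counters $x_0,\dots,x_{N-1}$ modulo $r$, a counter $z$ modulo $R$, and a flag $\kappa$. The rule is
$$\begin{aligned}
z(i+1)&=z(i)+1,\\
x_j(i+e_j)&=x_{j+1}(i)\qquad(0\le j<N-1),\\
x_{N-1}(i+e_{N-1})&=x_0(i)+\kappa(i),\\
\kappa(i+1)&\leftrightarrow\bigl(z(i)=R-1\bigr)\vee\bigl(\kappa(i)\wedge x_0(i)=r-1\wedge z(i)\ne L-1\bigr).
\end{aligned}$$
The alarm is $\kappa(i)\wedge x_0(i)=r-1\wedge z(i)=L-1$.

**Lemma 3.** *The odometer is a timer of period $Rr^L$. It needs at most $N+7$ constraints and no temporal operators. Its skew is $L+1$ in the direct encoding and 0 in the carried encoding.*

*Proof.* Let $W_i$ be the concatenation of the lists $x_j(i),\dots,x_j(i+e_j-1)$ for $j=0,\dots,N-1$. This is a queue of $L$ digits. The rule obtains $W_{i+1}$ by removing the first digit $x_0(i)$ and appending $x_0(i)+\kappa(i)$.

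A *round* consists of $R$ consecutive positions with $z=0,\dots,R-1$. Consider a round that starts with $\kappa=1$. Read the queue at its start as a number in base $r$, least significant digit first. The first $L$ steps add 1 modulo $r^L$. The alarm holds at the last of these steps iff the number was $r^L-1$. The remaining $R-L$ steps have $\kappa=0$ and restore the same queue, since $L$ divides $R-L$.

In (T1), the three alarms have the same value of $z$. Hence the round of $i_1$ starts after $i_0$. That round and all later ones up to $i_2$ therefore start with $\kappa=1$. It follows that $Rr^L$ divides $i_2-i_1$.

For (T2), start with $z(0)=0$, $\kappa(0)=1$ and the zero queue. The rule determines all later contents, and alarms recur every $Rr^L$ steps. Dropping a suitable prefix gives the required phase.

The four lines of the rule use $1$, $N-1$, $2$ and at most $5$ constraints. Here the third line is split according to $[\kappa]^0$, which is counted in the fourth. The alarm uses no new constraint.

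In the direct encoding, the waiting sides are $E_0(z^{(0)})$ and the terms $E_0(x_j^{(0)})$. The two constraints of the third line share their waiting side. So the skew is $1+\sum_je_j=L+1$. ∎

**Lemma 4.** *Let $|S|\le mk$. Take timers of the above kinds on disjoint registers, leaving two registers unused. Suppose that together they use $c'$ constraints and $p'$ temporal subformulas and have skew $s'$. Let $\Pi$ be the least common multiple of their periods. Then*
$$T_{\mathcal H}(c'+m+6,\ k,\ p'+5,\ s',\ w)\ge\Pi .$$

*Proof.* Split $S$ into at most $m$ nonempty lists of at most $k$ examples each. For a list $(x_1,y_1),\dots,(x_\ell,y_\ell)$, let $g_j$ send $y_j$ to $x_{j+1}$ and every other vector to $\dagger$. Form the *guard*
$$\rhd g_{\ell-1}(\cdots\rhd g_1(\rhd x_1)\cdots)=y_\ell .$$
It has length at most $k$ and no skew. Suppose that all blocks fix $\dagger$. By (F3), once one example fails, the evaluation moves to $\dagger$ and stays there. So the guard holds at $i$ iff $f_{i+j-1}(x_j)=y_j$ for all $j$.

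Let $\chi$, $\rho$ and $\alpha$ be the conjunctions of the guards, the encoded rules and the encoded alarms, respectively. With two new flags $\lambda$ and $o$, put
$$\begin{aligned}
\varphi={}&\mathsf G\Bigl((\rhd\dagger=\dagger)\wedge([\lambda]^1\to[\lambda]^0)\wedge([\lambda]^0\to\chi\wedge\rho)\wedge([o]^0\to\alpha\wedge[\lambda]^{k-1})\Bigr)\\
&\wedge\ [o]^{k-1}\wedge\mathsf{XF}\bigl([o]^{k-1}\wedge\mathsf{XF}[o]^{k-1}\bigr).
\end{aligned}$$
Its parameters are within the stated bounds.

*Every model is long.* The second line gives positions $k-1=i_0<i_1<i_2<n$ at which $o=1$. All alarms hold there, and $\lambda(i_2+k-1)=1$. Hence $i_2+k-1<n$, and $\lambda$, $\chi$ and $\rho$ hold throughout $[0,i_2+k-1]$.

Let $k-1\le i\le i_2+k-1$. The $j$-th example of each list is checked on $f_i$ by the guard at position $i-j+1$. So $f_i$ is consistent, and by (F1) it fixes $A$ pointwise. All encodings are therefore exact on $[i_0,i_2]$. By (T1), $\Pi$ divides $i_2-i_1$, so $n>\Pi$.

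*A model exists.* Put $i_j=k-1+j\Pi$ and $n=i_2+2k+p'$. Let $o=1$ exactly at $i_0,i_1,i_2$, and let $\lambda=1$ exactly on $[0,i_2+k-1]$. Give the timers the contents from (T2).

By (F2), there are consistent blocks $f_0,\dots,f_{n-1}$ that fix $\dagger$ and realize these contents. The guards, rules and alarms required by $\varphi$ read only positions below $n$. They all hold, so this network satisfies $\varphi$. ∎

**Choosing the timers.** For items 1 and 2, put $m=\lfloor c/5\rfloor$. Then
$$ck/6\le mk\le ck/5,\qquad m(k-1)\ge ck/12 .$$
Suppose that we have a frame with $|S|\le mk$, $|A|\ge mk$ and $|B|=c$. We use the following timers.

1. A shift register with $D=p-5$. Its period is $2^{p-5}$.
2. A directly encoded timer of skew $s$. Let $r$ be the largest power of 3 not exceeding $2^w$. If $s\ge2$, take the odometer with radix $r$, with $L=s-1$, and with $R$ the largest number of the form $3^jL$ not exceeding $2^w$. This exists because $L\le ck\le2^w$. The period is divisible by a power of 3 that is at least
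$$\frac{2^w}{3L}\Bigl(\frac{2^w}{3}\Bigr)^{s-1}\ge2^{s(w-3)}.$$
If $s=1$, take the clock modulo $r$. If $s=0$, omit this timer. The bound $2^{s(w-3)}$ holds in these cases too.
3. A carried odometer with $L=R=m(k-1)$, whose radix is the largest power of 5 not exceeding $|A|$. Its period is divisible by a power of 5 that is at least $(|A|/5)^{m(k-1)}$.

The formula of Lemma 4 has at most
$$1+(c/2+8)+(m+7)+(m+6)\le0.9c+22\le c$$
constraints. It uses at most $c/2+m+9\le c$ elements of $B$. Since powers of 2, 3 and 5 are pairwise coprime,
$$\begin{aligned}
\log T_{\mathcal H}&\ge p-5+s(w-3)+m(k-1)(\log|A|-3)\\
&\ge p+sw+\tfrac1{12}ck\log|A|-3ck .
\end{aligned}\tag{2}$$
The last step uses $3s\le1.5ck$, $3m(k-1)\le0.6ck$ and $5\le0.9ck$.

*Item 1.* Since $mk+c\le ck\le2^w$, we can choose disjoint sets $A$ and $B$ of sizes $mk$ and $c$. Put $S=\{(x,x):x\in A\}$. Substituting $|A|\ge ck/6$ into (2) proves the claim.

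*Item 2.* Let $d$ be the largest integer with $4d+2\le mk$ and $2^d\le w/6$. Then $d\ge1$ and $3\cdot2^d+c\le w$, so Lemma 2 applies. By maximality, either $2^{d-1}>w/24$ or $d-1>ck/24-3$. Hence
$$\log|A|\ge2^{d-1}\ge\tfrac1{24}\min\{w,2^{ck/24}\}.$$
As $ck\ge440$, we have $2^{ck/24}\ge ck$. Together with $w\ge ck$, this gives $|A|\ge2^{ck/24}\ge mk$, as required. Now (2) proves the claim.

*Item 3.* Take $S=A=\emptyset$ and $m=0$, and let $B$ consist of $c$ unit vectors. This is a frame for both classes. Use only the first two timers, with $L=(c-14)(k-1)$ in the second.

The formula has at most $1+(c-14+7)+6=c$ constraints and skew $L+1\le c(k-1)$. It uses $c-8$ elements of $B$. Lemma 4 gives $\log T_{\mathcal H}\ge p-5+(L+1)(w-3)$, which proves the claim. ∎
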